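\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bnorm}[1]{\lVert#1\rVert_{\mathrm b}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{An exact initialization threshold and global convergence for the low-rank symplectic gradient adjustment method}
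\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The low-rank symplectic gradient adjustment (LRSGA) method is known to converge to a stable Nash equilibrium when both the initial point and the initial secant matrix are accurate enough. In this work, the admissible error in the initial matrix and the worst-case linear rate are determined exactly, for all parameter values and any number of players. For quadratic games, the result holds from every initial point. The stable equilibria at which small parameters make arbitrarily large initial errors admissible are characterized. They include the equilibria of nonsingular bilinear games with distinct singular values, where the gradient method diverges for every stepsize. For nonlinear monotone games with a stable equilibrium, linear convergence with small parameters is proved on any bounded set of initial points and matrices. This holds for the LRSGA method itself if the game Hessian at the equilibrium has no imaginary eigenvalue, and for a restarted variant in general.
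\end{abstract}

\noindent\textbf{MSC (2020):} 65H10, 90C53, 91A10, 47H05.

\section{Introduction}

Adversarial training, multi-task learning and many design problems lead to games in which each player controls one block of variables and has a smooth loss of its own. With $h\ge2$ players and joint strategy $w=(w^1,\dots,w^h)\in\R^d$, the Nash equilibrium (NE) problem is to find $w_*$ such that, at least locally,
\begin{equation}\label{eq:NE}
f_p(w_*)=\min_{w^p}f_p(w_*^1,\dots,w^p,\dots,w_*^h),\qquad p=1,\dots,h.
\end{equation}
Let $F$ collect the partial gradients $\partial_{w^p}f_p$. The gradient descent-ascent (GDA) method $w_{k+1}=w_k-\eta F(w_k)$ is hampered by the rotational part of $F$. The symplectic gradient adjustment (SGA) method \cite{Balduzzi,Letcher} counteracts this rotation by multiplying $F$ by $I-\tau A$, where $A$ is the antisymmetric part of $DF$. To avoid second derivatives, Vater, Foglia, Colao and Borz\`i \cite{VFCB} introduced the low-rank SGA (LRSGA) method
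\[
w_{k+1}=w_k-\eta\,(I-\tau\alpha_k)F(w_k),
\]
in which $\alpha_k$ is extracted from a secant matrix $B_k$ obeying Broyden's update \cite{Broyden}.

Their main result \cite[Theorem~5.4]{VFCB} concerns a stable NE of a two-player game at which the linearized SGA map has spectral norm below one. It provides $R,\delta_0>0$ such that the method converges linearly if $w_0$ is within $R$ of $w_*$ and $B_0$ is within $\delta_0$ of $DF(w_*)$. Foglia, Colao and Borz\`i \cite[Theorem~1 and Corollary~1]{Multi} extended this result to $h$ players. Limited-memory variants are studied in \cite{LM,LMMulti}. In \cite{VFCB,Multi}, $\delta_0$ is taken so small that the error in $\alpha_k$ cannot spoil the contraction, and no use is made of the ability of the updates to correct a poor matrix. The experiments in both papers, however, start from random matrices. Global initialization criteria and restarts are left open in \cite[Remark~5.5]{VFCB}.

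The bilinear game $f_1(x,y)=x^TQy=-f_2(x,y)$, on which GDA diverges, illustrates how delicate the role of $B_0$ is. We shall see that for the scalar game $Q=1$ the LRSGA method converges from every $(w_0,B_0)$ whenever SGA converges. For $Q=\diag(1,1)$, there is an initial pair from which it diverges for all $\eta,\tau>0$. For $Q=\diag(1,2)$, it converges from every initial pair if $\eta<\tau$ and $\tau$ is small in terms of $B_0$.

Our purpose is to replace the smallness assumption on $B_0$ by a necessary and sufficient condition that accounts for these differences. The relevant objects are the eigenvalues of the linearized iteration along whose eigenvectors the secant matrix is already exact, so that no update is triggered. We call them hidden eigenvalues, and prove the following results.
\begin{enumerate}
\item Hidden eigenvalues determine the exact set $[0,\delta_*)$ of admissible values of $\delta_0$, and the best linear rate for each of them (Theorem~\ref{thm:main}).
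\item At a stable NE, either $\delta_*$ is bounded over all parameters, or it grows at least like $\tau^{-1/2}$ as $0<\eta<\tau\to0$. A geometric condition on $DF(w_*)$ decides which case occurs (Theorem~\ref{thm:dichotomy}). The exponent $1/2$ is sharp (Proposition~\ref{prop:sharp}).
\item In monotone games with a stable NE, the initial point need not be close to $w_*$ either (Theorem~\ref{thm:global}). If $DF(w_*)$ has imaginary eigenvalues, we obtain this for a restarted variant (Theorem~\ref{thm:restart}).
\end{enumerate}

Two classical ideas enter the local analysis. One is the Frobenius-norm estimate for secant updates \cite{BDM,DennisMore}. The other comes from adaptive control, where detectability of each frozen system through the tuning error takes the place of parameter convergence \cite{Morse,HespanhaMorse}. Our condition on hidden eigenvalues is the Hautus test \cite{Hautus} for such a detectability property. Global convergence on monotone problems is known for the extragradient method \cite{Korpelevich} and for quasi-Newton methods built on it \cite{JiangMokhtari}; we do not claim a better complexity than theirs.

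Section~\ref{sec:nash} describes the equilibria under consideration, and Section~\ref{sec:method} recalls the method and defines its hidden eigenvalues. The exact local result is proved in Section~\ref{sec:local}. Section~\ref{sec:bounds} derives parameter bounds, and Section~\ref{sec:global} treats monotone games. We close with conclusions and open questions.

\section{Stable Nash equilibria and their undamped modes}\label{sec:nash}

Let $\Omega\subseteq\R^d$ be open and $f_p\in C^2(\Omega,\R)$. The game gradient is $F=(\partial_{w^p}f_p)_{p=1}^h$ and the game Hessian is $H=DF$. Throughout, we assume that $H$ is locally Lipschitz continuous, that $F(w_*)=0$, and that $H_*:=H(w_*)$ is invertible. We write $S_*$ and $A_*$ for the symmetric and antisymmetric parts of $H_*$, and $\sigma>0$ for its smallest singular value. The symbol $\norm\cdot$ denotes the Euclidean and spectral norms, and $v^*$ is the conjugate transpose of $v$. Blocks always refer to the partition into players.

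\begin{definition}[\cite{Letcher,VFCB}]
A NE $w_*$ with invertible $H_*$ is a stable NE (SNE) if $S_*\succeq0$.
\end{definition}

At an SNE point, the spectrum of $H_*$ lies in the closed right half-plane. Eigenvalues on the imaginary axis make GDA unstable for every stepsize, and the shape of their eigenvectors will be decisive.

\begin{definition}
An \emph{undamped mode} is an eigenvector $v\in\CC^d$ of $H_*$ with purely imaginary eigenvalue. An SNE point is \emph{rectilinear} if, for every undamped mode $v$ and every player $p$, the vectors $\re v^p$ and $\im v^p$ are linearly dependent.
\end{definition}

In other words, in each oscillation $\re(e^{-\ii\omega t}v)$ of the linearized gradient flow, every player moves on a segment rather than on a proper ellipse. This is automatic if there are no undamped modes, for instance if $S_*\succ0$, and also if all strategies are scalar.

\begin{lemma}\label{lem:gamma}
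Let $w_*$ be an SNE point. Every undamped mode lies in $\ker S_*$. Moreover, there is $\gamma\in(0,\sigma]$ with the following property. For each $\theta\in\R$ and each unit vector $v\in\CC^d$, there is a vector $v_0$, either zero or an undamped mode, such that
\begin{equation}\label{eq:gamma}
\norm{v_0}\le1,\qquad \gamma\norm{v-v_0}\le\norm{(H_*-\ii\theta I)v}.
\end{equation}
\end{lemma}

\begin{proof}
If $H_*v=\ii\omega v$, then $v^*S_*v=\re v^*H_*v=0$. Hence $S_*v=0$, $A_*v=\ii\omega v$ and $H_*^Tv=-\ii\omega v$. The eigenspaces of the imaginary eigenvalues are therefore mutually orthogonal, and the orthogonal complement $W$ of their sum is invariant under $H_*$. The restriction of $H_*$ to $W$ has no imaginary eigenvalue. Consequently,
\[
\gamma:=\min\Bigl\{\sigma,\ \tfrac12\min_{\omega\ne\omega'}|\omega-\omega'|,\ \min_{\theta\in\R}\sigma_{\min}\bigl((H_*-\ii\theta I)|_W\bigr)\Bigr\}
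\]
is positive. Here $\ii\omega,\ii\omega'$ run over the imaginary eigenvalues, and void terms are omitted. Let $v_0$ be the orthogonal projection of $v$ onto the eigenspace of an imaginary eigenvalue nearest to $\ii\theta$, or $v_0=0$ if there is none. On all remaining summands of the orthogonal decomposition, $H_*-\ii\theta I$ is bounded below by $\gamma$. This gives \eqref{eq:gamma}.
\end{proof}

For zero-sum games, the definition reduces to a condition on the spectrum.

\begin{lemma}\label{lem:zerosum}
An SNE point of a two-player zero-sum game is rectilinear if and only if every imaginary eigenvalue of $H_*$ is simple.
\end{lemma}

\begin{proof}
Here $S_*$ is block diagonal and $A_*(x,y)=(Qy,-Q^Tx)$ for a real matrix $Q$. By the preceding proof, an imaginary eigenvalue $\ii\omega\neq0$ is semisimple, and its eigenspace consists of the vectors $(x,y)\in\ker S_*$ with $Qy=\ii\omega x$ and $-Q^Tx=\ii\omega y$. Along with $(x,y)$, it contains $(\bar x,-\bar y)$. If it has dimension one, then $\bar x=cx$ and $\bar y=-cy$ for some $c\in\CC$. Thus $x$ and $y$ are complex multiples of real vectors, as required.

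Suppose that the dimension is at least two and that $w_*$ is rectilinear. Since $x$ determines $y$, there are two eigenvectors with linearly independent first blocks $x,x'$, which we may rescale to be real. Then $x+\ii x'$ is the first block of an undamped mode, a contradiction.
\end{proof}

\section{The LRSGA method and its hidden eigenvalues}\label{sec:method}

For $B\in\R^{d\times d}$, let $\cP(B)$ be the matrix $(B-B^T)/2$ with its diagonal blocks replaced by zero. The diagonal blocks of $H_*$ are symmetric, so $\cP(H_*)=A_*$. Given $\eta,\tau>0$, the method of \cite{VFCB,Multi} reads
\begin{align}
w_{k+1}&=w_k+s_k,\qquad s_k=-\eta\,(I-\tau\alpha_k)F(w_k),\qquad\alpha_k=\cP(B_k),\label{eq:step}\\
B_{k+1}&=B_k+\frac{\bigl(F(w_{k+1})-F(w_k)-B_ks_k\bigr)s_k^T}{s_k^Ts_k}.\label{eq:update}
\end{align}
For every real antisymmetric $\alpha$ and $z\in\CC^d$, we have
\begin{equation}\label{eq:skew}
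\norm{(I-\tau\alpha)z}^2=\norm z^2+\tau^2\norm{\alpha z}^2 .
\end{equation}
Thus $s_k=0$ only if $F(w_k)=0$, and in that case we keep $B_{k+1}=B_k$.

We denote by $\bnorm E$ the largest spectral norm of the $h$ block rows of $E$. For two players, the block rows of $B_k$ are the matrices $\mu_k,\nu_k$ of \cite{VFCB}, and the initialization hypothesis of \cite{VFCB,Multi} is precisely $\bnorm{B_0-H_*}\le\delta_0$. Deleting the diagonal blocks does not increase $\bnorm\cdot$, and $\bnorm E\le\norm E\le\sqrt h\,\bnorm E$. We shall use the resulting bound on $\cP$, together with an elementary bound on the Frobenius norm:
\begin{equation}\label{eq:norms}
\norm{\cP(E)}\le\sqrt h\,\bnorm E,\qquad \norm E_F^2\le d\,\bnorm E^2 .
\end{equation}

Freezing the secant matrix at $B$ and linearizing \eqref{eq:step} at $w_*$ gives the matrix
\[
T(B):=I-\eta\,(I-\tau\cP(B))H_* .
\]

\begin{definition}
A number $\lambda\in\CC$ is a \emph{hidden eigenvalue} of $B\in\R^{d\times d}$ if there is a unit vector $v\in\CC^d$ with
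\begin{equation}\label{eq:hidden}
T(B)v=\lambda v,\qquad Bv=H_*v .
\end{equation}
For $\delta\ge0$, we set
\begin{align*}
\varrho(\delta)&:=\max\{|\lambda|:\ \lambda\text{ is a hidden eigenvalue of some $B$ with }\bnorm{B-H_*}\le\delta\},\\
\delta_*=\delta_*(\eta,\tau)&:=\inf\{\delta\ge0:\ \varrho(\delta)\ge1\}\in[0,\infty].
\end{align*}
\end{definition}

The triples $(B,\lambda,v)$ entering $\varrho(\delta)$ form a nonempty compact set, which is the intersection of the corresponding sets for $\delta'>\delta$. Hence the maximum is attained, and $\varrho$ is nondecreasing and right-continuous. In particular, $\varrho(\delta)<1$ if and only if $\delta<\delta_*$. Notice that $\varrho(0)$ is the spectral radius of the linearized SGA map $T(H_*)$.

\begin{example}\label{ex:bilinear}
Let $f_1=x^Ty=-f_2$ with $x,y\in\R^m$, and put $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

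If $m=1$, then $H_*=J$ and $\cP(B)=aJ$ for some $a\in\R$. Thus $T(B)=(1-\eta\tau a)I-\eta J$ has the eigenvectors $(1,\pm\ii)$, and \eqref{eq:hidden} forces $B=H_*$. Therefore $\varrho(\delta)^2=(1-\eta\tau)^2+\eta^2$ for every $\delta$. In the whole convergence range $\eta<2\tau/(1+\tau^2)$ of SGA, we obtain $\delta_*=\infty$.

If $m=2$, the matrix $B_0=\diag(J,J)$ agrees with $H_*$ on the $H_*$-invariant plane $\{(x,Jx):x\in\R^2\}$, and $\cP(B_0)=0$. For $w_0$ in this plane, the secant matrix never changes and LRSGA coincides with GDA. Hence $\norm{w_k}=(1+\eta^2)^{k/2}\norm{w_0}$ for all $\eta,\tau>0$.
\end{example}

\section{Local convergence analysis of the LRSGA method}\label{sec:local}

In this section, $\eta,\tau>0$ are arbitrary and $S_*\succeq0$ is not assumed. We write $e_k=w_k-w_*$ and $E_k=B_k-H_*$.

\begin{definition}\label{def:rate}
The LRSGA method \emph{converges with rate $q\in(0,1)$ and tolerance $\delta\ge0$} if there are $R,C>0$ such that, whenever $\norm{e_0}\le R$ and $\bnorm{E_0}\le\delta$, the iterates are well defined and
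\begin{equation}\label{eq:rate}
\norm{e_k}\le Cq^k\norm{e_0},\qquad k\ge0 .
\end{equation}
\end{definition}

Since $R$ can be reduced, this property depends only on $F$ near $w_*$. We may therefore multiply $F(w)-H_*(w-w_*)$ by a smooth cut-off function $\chi((w-w_*)/r)$ with $r$ small. Accordingly, we assume in this section that $F$ is defined on $\R^d$, has $w_*$ as its only zero, and satisfies
\begin{equation}\label{eq:cutoff}
\norm{F(w)}\le L_F\norm{w-w_*},\qquad\norm{DF(w)-H_*}\le L_H\norm{w-w_*},\qquad w\in\R^d.
\end{equation}
The modified field need not be a game gradient, which is irrelevant to the proofs below.

We put $u_k=s_k/\norm{s_k}$, with $u_k=0$ if $s_k=0$, and $\bar H_k=\int_0^1DF(w_k+ts_k)\,dt$. Then \eqref{eq:update} becomes
\begin{equation}\label{eq:proj}
B_{k+1}=B_k(I-u_ku_k^T)+\bar H_ku_ku_k^T .
\end{equation}
The first lemma is a form of the classical estimate in \cite{BDM,DennisMore}.

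\begin{lemma}\label{lem:secant}
With $\varepsilon_k=L_H\max\{\norm{e_k},\norm{e_{k+1}}\}$, we have
\[
\bnorm{E_{k+1}}^2\le\bnorm{E_k}^2+\varepsilon_k^2,\qquad
\norm{E_{k+1}}_F^2\le\norm{E_k}_F^2-\norm{E_ku_k}^2+\varepsilon_k^2 .
\]
\end{lemma}

\begin{proof}
The vector $r_k=(\bar H_k-H_*)u_k$ has norm at most $\varepsilon_k$, and $E_{k+1}=E_k(I-u_ku_k^T)+r_ku_k^T$. Hence
\[
E_{k+1}E_{k+1}^T=E_kE_k^T-(E_ku_k)(E_ku_k)^T+r_kr_k^T .
\]
The largest eigenvalues of the diagonal blocks give the first inequality, and the trace gives the second.
\end{proof}

Next, we compare the method with its version for the linear field $z\mapsto H_*z$.

\begin{lemma}\label{lem:scaling}
Consider runs of the method, indexed by $n$, with $0<t_n:=\norm{e_0^{(n)}}\to0$, $e_0^{(n)}/t_n\to z_0$ and $B_0^{(n)}\to\hat B_0$. Let $z_k,\hat B_k,\hat u_k$ be the iterates, matrices and directions generated for the linear field from $(z_0,\hat B_0)$. If $j\ge1$ and $z_0,\dots,z_{j-1}\ne0$, then
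\[
e_j^{(n)}/t_n\to z_j,\qquad B_j^{(n)}\to\hat B_j,\qquad u_{j-1}^{(n)}\to\hat u_{j-1}.
\]
\end{lemma}

\begin{proof}
The pairs $(e_k^{(n)}/t_n,B_k^{(n)})$ satisfy \eqref{eq:step}--\eqref{eq:update} for the field $z\mapsto F(w_*+t_nz)/t_n$, which tends to $H_*z$ uniformly on bounded sets. By \eqref{eq:skew}, the first $j$ limiting steps are nonzero. We can therefore pass to the limit in \eqref{eq:step}--\eqref{eq:update}, one step at a time.
\end{proof}

The key observation is that, within a bounded number of steps, the method either makes the expected progress or encounters a direction in which its secant matrix is noticeably wrong.

\begin{lemma}\label{lem:window}
Let $\delta\ge0$ and $q>\varrho(\delta)$. There is $N\in\mathbb N$ such that every run with $\norm{e_0}\le1/N$ and $\bnorm{E_0}\le\delta$ has an index $j\in\{1,\dots,N\}$ with
\begin{equation}\label{eq:alternative}
\norm{e_j}\le q^j\norm{e_0}\qquad\text{or}\qquad\norm{E_{j-1}u_{j-1}}\ge1/N .
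\end{equation}
\end{lemma}

\begin{proof}
Otherwise, for every $N$ there is such a run, necessarily with $e_0\ne0$, for which both alternatives fail at all $j\le N$. A subsequence of these runs satisfies the hypotheses of Lemma~\ref{lem:scaling}, with $\norm{z_0}=1$ and $\bnorm{\hat B_0-H_*}\le\delta$. By induction on $j$, that lemma yields
\[
\norm{z_j}\ge q^j>0,\qquad(\hat B_{j-1}-H_*)\hat u_{j-1}=0,\qquad j\ge1 .
\]
Thus $\hat B_j=\hat B_0$ for all $j$. With $T=T(\hat B_0)$, we get $z_j=T^jz_0$ and $(\hat B_0-H_*)(T-I)z_j=0$.

The complex span $V$ of the vectors $z_j$ is invariant under $T$. The matrix $T-I$ is invertible by \eqref{eq:skew}, so $(T-I)V=V$. It follows that $\hat B_0=H_*$ on $V$, and every eigenvalue of $T|_V$ is hidden. The spectral radius formula now gives $\limsup_j\norm{z_j}^{1/j}\le\varrho(\delta)<q$, a contradiction.
\end{proof}

We can now prove our main result.

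\begin{theorem}\label{thm:main}
Let $F(w_*)=0$, let $H$ be Lipschitz continuous near $w_*$, and let $H_*$ be invertible. Let $\eta,\tau>0$, $\delta\ge0$ and $q\in(0,1)$.
\begin{itemize}
\item[(a)] If $q>\varrho(\delta)$, the LRSGA method converges with rate $q$ and tolerance $\delta$.
\item[(b)] If $q<\varrho(\delta)$, it does not.
\end{itemize}
Hence the method converges with tolerance $\delta$ and some rate $q<1$ if and only if $\delta<\delta_*$.

For quadratic losses on $\R^d$, the estimate \eqref{eq:rate} in {\rm(a)} holds for every $w_0\in\R^d$. If instead $\delta\ge\delta_*$, some run with $\bnorm{E_0}\le\delta$ does not converge to $w_*$.
\end{theorem}

\begin{proof}
(a) By right-continuity, there is $\delta_1>\delta$ with $\varrho(\delta_1)<q$. Let $N$ be given by Lemma~\ref{lem:window} for $\delta_1$ and $q$. By \eqref{eq:norms} and \eqref{eq:cutoff}, there is $\Lambda\ge1$ such that $\norm{e_{k+1}}\le\Lambda\norm{e_k}$ whenever $\bnorm{E_k}\le\delta_1$. Set
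\[
\nu=d\,\delta_1^2N^2,\qquad C=(\Lambda/q)^{N(\nu+1)},
\]
and choose $R>0$ such that
\[
CR\le\frac1N,\qquad\frac{(L_HCR)^2}{1-q^2}\le\delta_1^2-\delta^2 .
\]

Let $\norm{e_0}\le R$ and $\bnorm{E_0}\le\delta$. We prove \eqref{eq:rate} by induction. It holds for $k=0$; assume it for all $k\le K$. Then $\sum_{k<K}\varepsilon_k^2\le\delta_1^2-\delta^2$. Lemma~\ref{lem:secant} and \eqref{eq:norms} give
\begin{equation}\label{eq:budget}
\bnorm{E_k}\le\delta_1\quad(k\le K),\qquad\sum_{k<K}\norm{E_ku_k}^2\le d\,\delta_1^2 .
\end{equation}
In particular, Lemma~\ref{lem:window} applies to the run starting from $(w_k,B_k)$ for every $k\le K$. Applying it repeatedly, we obtain indices
\[
0=k_0<\dots<k_l\le K<k_{l+1},\qquad k_{i+1}-k_i\le N,
\]
such that each interval $[k_i,k_{i+1}]$ satisfies one of the alternatives in \eqref{eq:alternative}.

Consider the quantity $q^{-k}\norm{e_k}$. It does not increase from $k_i$ to $k_{i+1}$ if the first alternative holds. By \eqref{eq:budget}, at most $\nu$ of the first $l$ intervals satisfy the second alternative. Across each of these, and across $[k_l,K+1]$, the quantity grows at most by the factor $(\Lambda/q)^N$. Therefore $q^{-(K+1)}\norm{e_{K+1}}\le C\norm{e_0}$, which completes the induction.

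(b) Take $B,\lambda,v$ as in \eqref{eq:hidden}, with $\bnorm{B-H_*}\le\delta$ and $|\lambda|=\varrho(\delta)$. The real span of $\re v$ and $\im v$ is invariant under $T(B)$, and $B=H_*$ on it. Let $z_0$ be a unit vector in this span. The run for the linear field from $(z_0,B)$ never changes its matrix. Hence $z_k=T(B)^kz_0$ and
\begin{equation}\label{eq:lower}
\norm{z_k}\ge c\,\varrho(\delta)^k,\qquad k\ge0,
\end{equation}
for some $c>0$. If \eqref{eq:rate} held, we could apply it to $(w_*+tz_0,B)$ and let $t\downarrow0$. Lemma~\ref{lem:scaling} would give $\norm{z_k}\le Cq^k$ for all $k$, contradicting \eqref{eq:lower}.

Finally, for quadratic losses we have $F(w)=H_*(w-w_*)$. Multiplying $e_0$ by a positive number multiplies every $e_k$ by that number and leaves every $B_k$ unchanged. Thus the restriction on $e_0$ in (a) can be dropped. The last assertion follows from \eqref{eq:lower}.
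\end{proof}

\begin{remark}
In particular, a positive tolerance exists exactly when $T(H_*)$ has spectral radius below one, whereas \cite{VFCB,Multi} assume $\norm{T(H_*)}<1$. Moreover, $T(B_0)$ may be strongly expanding, as for large $|a|$ in Example~\ref{ex:bilinear}. The error then grows at first, so a constant $C>1$ in \eqref{eq:rate} cannot be avoided. The constants $C$ and $R$ come from a compactness argument and are not explicit.
\end{remark}

\section{Parameter bounds and arbitrary initial matrices}\label{sec:bounds}

Theorem~\ref{thm:main} reduces the choice of parameters to linear algebra. We begin with explicit sufficient conditions, in which $\gamma$ is the constant of Lemma~\ref{lem:gamma}.

\begin{proposition}\label{prop:bounds}
Let $w_*$ be an SNE point, $\delta\ge0$, $0<\eta<\tau$ and $M=\norm{H_*}+\sqrt h\,\delta$. Assume one of the following conditions:
\begin{itemize}
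\item[(a)] $\sqrt h\,\delta\le\sigma/4$ and $\tau M\le1/2$;
\item[(b)] $w_*$ is rectilinear and $\tau M^2\le\gamma/18$;
\item[(c)] there are no undamped modes and $\tau M<\gamma/(2\norm{H_*})$.
\end{itemize}
Then $\varrho(\delta)^2\le1-\eta(\tau-\eta)\sigma^2$.
\end{proposition}

\begin{proof}
Let $B,\lambda,v$ satisfy \eqref{eq:hidden}, with $E=B-H_*$ and $\bnorm E\le\delta$. Put $\alpha=\cP(B)=A_*+\cP(E)$, $g=H_*v$ and $t=\tau M$. Then $\norm\alpha\le M$ and $\gamma\le\sigma\le\norm g\le M$. In all three cases, $t\le1/2$. Write $\lambda=1-\eta\kappa$ and $\kappa=\xi+\ii\theta$, so that $\kappa v=g-\tau\alpha g$. This identity and \eqref{eq:skew} imply
\begin{equation}\label{eq:kappa}
\norm g^2\le|\kappa|^2\le\tfrac54\norm g^2,\qquad\xi=v^*S_*v-\tau\re(v^*\alpha g).
\end{equation}
Since $|\lambda|^2=1-2\eta\xi+\eta^2|\kappa|^2$ and $|\kappa|\ge\sigma$, it suffices to prove
\begin{equation}\label{eq:goal}
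\xi\ge\tfrac\tau2|\kappa|^2 .
\end{equation}

In case (a), we use $-v^*\alpha g=(\alpha v)^*g$, $\alpha v=g-S_*v+\cP(E)v$ and $v^*S_*v\ge\norm{S_*v}^2/M$. Completing the square in $\norm{S_*v}$, we get
\[
\xi\ge\frac{\norm{S_*v}^2}M-\tau\norm{S_*v}\norm g+\tau\norm g^2-\frac{\tau\sigma}4\norm g
\ge\tau\Bigl(1-\frac t4-\frac14\Bigr)\norm g^2\ge\frac{5\tau}8\norm g^2 .
\]
By \eqref{eq:kappa}, this gives \eqref{eq:goal}.

In cases (b) and (c), suppose that \eqref{eq:goal} fails. Then \eqref{eq:kappa} yields $-t\norm g\le\xi\le\tau\norm g^2\le t\norm g$. Therefore
\[
r:=(H_*-\ii\theta I)v=\xi v+\tau\alpha g\qquad\text{satisfies}\qquad\norm r\le2t\norm g .
\]
In case (c), this gives $\norm r<\gamma$, which contradicts \eqref{eq:gamma} with $v_0=0$.

In case (b), put $\epsilon=\tau M^2/\gamma$, so that $t\le\epsilon\le1/18$. Let $Z$ be the block-diagonal part of $(B-B^T)/2$. It is also the block-diagonal part of $(E-E^T)/2$, so $\norm Z\le M$. Take $v_0$ from Lemma~\ref{lem:gamma}. Since $w_*$ is rectilinear and the blocks $Z_p$ are antisymmetric,
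\[
v_0^*Zv_0=2\ii\sum_p(\re v_0^p)^TZ_p\im v_0^p=0 .
\]
Hence $|v^*Zv|\le2M\norm{v-v_0}\le2M\norm r/\gamma$. The condition $Bv=H_*v$ gives
\[
v^*(\alpha+Z)v=\ii\im(v^*Bv)=\ii\bigl(\theta+\im v^*r\bigr).
\]
Thus $v^*\alpha v=\ii b$ with $|b-\theta|\le3M\norm r/\gamma\le6\epsilon|\kappa|$. We also have $M\norm r\le2\epsilon\gamma|\kappa|\le2\epsilon|\kappa|^2$ and $\theta^2=|\kappa|^2-\xi^2\ge(1-\epsilon)|\kappa|^2$. Inserting $g=\ii\theta v+r$ in \eqref{eq:kappa}, we conclude that
\[
\xi/\tau\ge\theta b-M\norm r\ge(1-9\epsilon)|\kappa|^2\ge\tfrac12|\kappa|^2,
\]
a contradiction.
\end{proof}

For example, at every SNE point, (a) allows $\delta=\sigma/(4\sqrt h)$ and $\tau=2\eta=2/(5\norm{H_*})$, and gives $\varrho(\delta)^2\le1-\sigma^2/(25\norm{H_*}^2)$.

To bound $\delta_*$ from above, we exploit the fact that $\cP$ annihilates symmetric matrices. The next lemma is the standard symmetric solution of two secant equations.

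\begin{lemma}\label{lem:interp}
Let $v,r\in\CC^d$ satisfy $v^*r\in\R$, and assume that $V=(\re v,\im v)\in\R^{d\times2}$ has rank two. Then there is a real symmetric matrix $\Sigma$ with $\Sigma v=r$ and $\norm\Sigma\le3\norm r/\sigma_{\min}(V)$.
\end{lemma}

\begin{proof}
Let $Y=(\re r,\im r)$ and $V^+=(V^TV)^{-1}V^T$. The condition $\im v^*r=0$ says that $V^TY$ is symmetric. Hence
\[
\Sigma=YV^++(YV^+)^T-(V^+)^TV^TYV^+
\]
is symmetric and satisfies $\Sigma V=Y$. Since $VV^+$ is an orthogonal projector, each of the three terms has norm at most $\norm r\norm{V^+}$.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
Let $w_*$ be an SNE point.
\begin{itemize}
\item[(a)] If $w_*$ is rectilinear, then
\[
\delta_*(\eta,\tau)\ge\frac1{\sqrt h}\Bigl(\sqrt{\frac{\gamma}{18\tau}}-\norm{H_*}\Bigr)\qquad\text{for all }0<\eta<\tau .
\]
\item[(b)] If $w_*$ is not rectilinear, then $\sup_{\eta,\tau>0}\delta_*(\eta,\tau)<\infty$.
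\end{itemize}
Thus every tolerance can be achieved by a choice of parameters if and only if $w_*$ is rectilinear. For two-player zero-sum games, this means that all imaginary eigenvalues of $H_*$ are simple.
\end{theorem}

\begin{proof}
Part (a) follows from Proposition~\ref{prop:bounds}(b).

For (b), let $H_*v=\ii\omega v$ with $\norm v=1$, where $a=\re v^p$ and $b=\im v^p$ are linearly independent for some $p$. Let $Z$ have the $p$-th diagonal block $c\,(ab^T-ba^T)$ and vanish elsewhere. Then
\[
v^*Zv=2\ii c\bigl(\norm a^2\norm b^2-(a^Tb)^2\bigr),
\]
and we choose $c\in\R$ so that this equals $\ii\omega$. Lemma~\ref{lem:interp} provides a real symmetric $\Sigma$ with $\Sigma v=(H_*-Z)v$. The matrix $B=Z+\Sigma$ is independent of the parameters and satisfies $Bv=H_*v$ and $\cP(B)=0$. It has the hidden eigenvalue $1-\ii\eta\omega$, of modulus greater than one. Hence $\delta_*\le\bnorm{B-H_*}$ for all $\eta,\tau>0$.

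The last assertions follow from Theorem~\ref{thm:main} and Lemma~\ref{lem:zerosum}.
\end{proof}

The order of growth in (a) is attained by generic bilinear games.

\begin{proposition}\label{prop:sharp}
Let $f_1=x^TQy=-f_2$, where $Q\in\R^{m\times m}$, $m\ge2$, is invertible with distinct singular values. There are $c,c',\tau_0>0$ such that
\[
c\,\tau^{-1/2}\le\delta_*(\eta,\tau)\le c'\tau^{-1/2}\qquad\text{for }0<\eta<\tau\le\tau_0 .
\]
\end{proposition}

\begin{proof}
Orthogonal changes of the variables $x$ and $y$ preserve $\cP$ and $\bnorm\cdot$, so we may assume $Q=\diag(a_1,\dots,a_m)$ with distinct $a_j>0$. The eigenvalues $\pm\ii a_j$ of $H_*$ are simple, and Theorem~\ref{thm:dichotomy} gives the lower bound.

For the upper bound, let $\epsilon=\sqrt\tau$ be small. By the implicit function theorem, the equation
\[
(a_1^2-\theta^2)(\theta^2-a_2^2)=\epsilon^2a_1^2a_2^2
\]
has a real solution $\theta=a_1+O(\epsilon^2)$. The number $b=\epsilon a_1a_2/(\theta^2-a_2^2)$ has exact order $\epsilon$. Denote by $X_j,Y_j\in\R^{2m}$ the coordinate vectors of the two players, and set
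\[
\alpha=\epsilon^{-1}(X_2Y_1^T-Y_1X_2^T),\qquad
v=X_1-\frac{\ii\theta b}{a_2}X_2+\frac{\ii\theta}{a_1}Y_1+bY_2 .
\]
Then $v^*\alpha v=0$, and the definitions of $\theta$ and $b$ give
\[
(I-\tau\alpha)H_*v=\ii\theta X_1+(a_2b+\epsilon a_1)X_2+(\epsilon a_2b-a_1)Y_1+\ii\theta bY_2=\ii\theta v .
\]
For $Z=t(X_1X_2^T-X_2X_1^T)$, we have $v^*Zv=-2\ii t\theta b/a_2$. Since $v^*H_*v$ is imaginary and bounded, there is a real $t=O(\epsilon^{-1})$ such that $r=(H_*-\alpha-Z)v$ satisfies $v^*r=0$. Moreover, $(\re v,\im v)\to(X_1,Y_1)$ as $\epsilon\to0$. Lemma~\ref{lem:interp} thus gives a real symmetric $\Sigma=O(\epsilon^{-1})$ with $\Sigma v=r$. The matrix $B=\alpha+Z+\Sigma$ satisfies $\cP(B)=\alpha$ and $Bv=H_*v$, so it has the hidden eigenvalue $1-\ii\eta\theta$. Hence $\delta_*\le\bnorm{B-H_*}=O(\tau^{-1/2})$.
\end{proof}

\section{Global convergence analysis for monotone games}\label{sec:global}

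We now let $\Omega=\R^d$ and assume that $F$ is monotone, that is, $\ip{F(w)-F(z)}{w-z}\ge0$ for all $w,z$. Let $w_*$ be an SNE point; in the proofs we translate it to the origin. We fix arbitrary $R,\beta>0$ and consider all initial data with
\begin{equation}\label{eq:data}
\norm{w_0-w_*}\le R,\qquad\norm{B_0}\le\beta .
\end{equation}
The zero set of a continuous monotone map on $\R^d$ is convex, so the isolated zero $w_*$ is the only one. By compactness and the invertibility of $H_*$, there are $m_F,L_F,L_H>0$ such that, on the closed ball of radius $2R$ about $w_*$, the map $H$ is $L_H$-Lipschitz and
\[
\norm{H(w)}\le L_F,\qquad m_F\norm{w-w_*}\le\norm{F(w)}\le L_F\norm{w-w_*}.
\]

In the absence of undamped modes, the iterates follow the gradient flow, and the point is to keep the secant matrices bounded. The next result covers, in particular, the case $S_*\succ0$ of \cite[Corollary~5.6]{VFCB} when the game is monotone.

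\begin{theorem}\label{thm:global}
Let $F$ be monotone and let $w_*$ be an SNE point without undamped modes. For all $R,\beta>0$, there are $\epsilon_0,c>0$ such that, for $0<\eta,\tau\le\epsilon_0$ and all data \eqref{eq:data}, the LRSGA iterates satisfy
\[
\norm{w_k-w_*}\le3e^{-c\eta k}\norm{w_0-w_*},\qquad k\ge0 .
\]
\end{theorem}

\begin{proof}
By monotonicity, the flow $\Phi_t$ of $\dot w=-F(w)$ exists for all $t\ge0$ and is nonexpansive. The eigenvalues of $H_*$ have positive real parts, so $D\Phi_\ell(0)=e^{-\ell H_*}$ has norm at most $1/4$ for some $\ell>0$. Hence there is $\vartheta\in(0,1)$ with $\norm{\Phi_\ell(z)}\le\norm z/2$ for $\norm z\le\vartheta R$. For $\norm w\le R$ and $t\ge\ell$, it follows that
\begin{equation}\label{eq:flow}
\norm{\Phi_t(w)}\le\norm{\Phi_\ell(w)}\le\norm{w-\vartheta w}+\norm{\Phi_\ell(\vartheta w)}\le(1-\vartheta/2)\norm w .
\end{equation}

Define $\epsilon\in(0,1)$ by $\epsilon(2+L_F)e^{L_F(\ell+1)}=\vartheta/4$. Let $\eta\le\epsilon$ and $N=\lceil\ell/\eta\rceil$, and suppose that
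\begin{equation}\label{eq:small}
\tau\norm{\alpha_k}\le\epsilon\qquad\text{for all }k<K .
\end{equation}
Put $\Delta_k=\norm{w_k-\Phi_{k\eta}(w_0)}$. If $k<K$ and $\norm{w_k}\le2\norm{w_0}$, the error estimate for one Euler step gives
\[
\Delta_{k+1}\le(1+\eta L_F)\Delta_k+\bigl(2\epsilon\eta L_F+\tfrac12\eta^2L_F^2\bigr)\norm{w_0}.
\]
By induction, $\Delta_k\le\vartheta\norm{w_0}/4$ and $\norm{w_k}\le2\norm{w_0}$ for $k\le\min\{N,K\}$. We combine this with \eqref{eq:flow} and repeat the argument on successive groups of $N$ steps. The result is
\begin{equation}\label{eq:decay}
\norm{w_k}\le2(1-\vartheta/4)^{\lfloor k/N\rfloor}\norm{w_0},\qquad k\le K .
\end{equation}
Since $\norm{s_k}\le2\eta L_F\norm{w_k}$ and $N\eta\le\ell+1$, we obtain $\sum_{k<K}\norm{s_k}\le16L_FR(\ell+1)/\vartheta=:P$.

On the other hand, \eqref{eq:proj} implies the bounded deterioration estimate
\[
\norm{B_{k+1}-H(w_{k+1})}\le\norm{B_k-H(w_k)}+\tfrac32L_H\norm{s_k},\qquad k<K.
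\]
Therefore $\norm{B_K}\le M:=\beta+2L_F+\frac32L_HP$, and $M$ does not depend on $K$, $\eta$ or $\tau$. If $\tau\sqrt h\,M\le\epsilon$, then \eqref{eq:small} extends to $k=K$ by \eqref{eq:norms}. By induction, \eqref{eq:decay} holds for all $k$. The claim follows with $c=\vartheta/(4\ell+4)$.
\end{proof}

With undamped modes, Example~\ref{ex:bilinear} shows that this conclusion can fail, so a result for all monotone games requires a change in the method. The obstruction in Theorem~\ref{thm:dichotomy}(b) sits in the diagonal blocks that $\cP$ discards, which suggests retaining them.

\begin{definition}
The \emph{restarted full-skew LRSGA method} with period $N$ is the iteration \eqref{eq:step}--\eqref{eq:update} with $\alpha_k=(B_k-B_k^T)/2$, where $B_k$ is reset to $B_0$ whenever $N$ divides $k$.
\end{definition}

A step still costs one evaluation of $F$ and $O(d^2)$ operations. The following proof does not show that $\alpha_k$ becomes accurate. It shows that $B_kw_k-F(w_k)$ is almost conserved, so that the effect of the error in $\alpha_k$ telescopes.

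\begin{theorem}\label{thm:restart}
Let $F$ be monotone and let $w_*$ be any SNE point. Given $R,\beta>0$, set
\[
C_0=20L_F+8\beta,\qquad\ell=1+2(C_0+2)/m_F^2 .
\]
There is $\tau_0>0$ such that, for $0<\eta=\tau\le\tau_0$, $N=\lceil\ell/\tau\rceil$ and all data \eqref{eq:data}, the restarted full-skew LRSGA method satisfies
\[
\norm{w_k-w_*}^2\le4(1-\tau/2)^{\lfloor k/N\rfloor}\norm{w_0-w_*}^2,\qquad k\ge0 .
\]
\end{theorem}

\begin{proof}
Let $a=\norm{w_0}\in(0,R]$. It suffices to prove $\norm{w_k}\le2a$ for $k\le N$ and $\norm{w_N}^2\le(1-\tau/2)a^2$, since the argument then applies to every period. Below, $B_N$ is the matrix before the reset, $\tau\le1$ is small, and the constants in $O(\cdot)$ depend only on $F$, $R$ and $\beta$. Notice that $N\tau\le\ell+1$. With $F_k=F(w_k)$ and $\phi_k=\ip{F_k}{w_k}\ge0$, we have
\begin{equation}\label{eq:energy}
\norm{w_{k+1}}^2=\norm{w_k}^2-2\tau\phi_k+2\tau^2\ip{w_k}{\alpha_kF_k}+\norm{s_k}^2 .
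\end{equation}
Furthermore, \eqref{eq:skew} gives
\begin{equation}\label{eq:sF}
\tau\norm{F_k}\le\norm{s_k},\qquad\norm{s_k+\tau F_k}\le\tau\norm{B_k}\norm{s_k}.
\end{equation}

\emph{Step 1: a priori bounds.} Suppose that $0<\norm{w_k}\le2a$ for all $k\le K$, where $K\le N$. For $k<K$, let $\zeta_k$ be the sine of the angle between $s_k$ and $s_{k+1}$. By \eqref{eq:sF},
\[
\zeta_k\le\frac{\norm{s_{k+1}-s_k}}{\max\{\norm{s_k},\norm{s_{k+1}}\}}\le\tau\bigl(\norm{B_k}+\norm{B_{k+1}}+L_F\bigr).
\]
For $G_k=B_k(I-u_ku_k^T)$, formula \eqref{eq:proj} yields
\[
\norm{B_{k+1}}\le\norm{G_k}+L_F,\qquad\norm{G_{k+1}}\le\norm{G_k}+L_F\zeta_k .
\]
By induction, both $\norm{B_k}$ and $\norm{G_k}+L_F$ are at most $(\beta+L_F)(1+3L_F\tau)^k=O(1)$ for $k\le K$. In particular, $\zeta_k=O(\tau)$. From \eqref{eq:energy}, we obtain
\[
(1-O(\tau))\norm{w_k}^2\le\norm{w_{k+1}}^2\le(1+O(\tau^2))\norm{w_k}^2,\qquad k\le K .
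\]
For small $\tau$, the supposition thus extends to $K+1$, and hence holds for $K=N$. The same inequalities give
\begin{equation}\label{eq:comparable}
a=O(\norm{w_k}),\qquad\norm{w_N}^2\le2\norm{w_k}^2,\qquad k\le N .
\end{equation}

\emph{Step 2: an almost conserved vector.} Let $1\le k<N$. We have $B_{k+1}-B_k=r_ku_k^T$ with $r_k=(\bar H_k-B_k)u_k$. Since $B_ku_{k-1}=\bar H_{k-1}u_{k-1}$,
\[
\norm{r_k}\le\norm{\bar H_k-\bar H_{k-1}}+\norm{\bar H_{k-1}-B_k}\,\zeta_{k-1}=O(\tau).
\]
Put $z_k=B_kw_k-F_k$ and $\Psi=\tau\sum_{j=0}^{N-1}\phi_j\ge0$. The secant equation $B_{k+1}s_k=F_{k+1}-F_k$ implies $z_{k+1}-z_k=\ip{u_k}{w_k}\,r_k$. By \eqref{eq:sF} and \eqref{eq:comparable},
\[
|\ip{u_k}{w_k}|\le\frac{\phi_k}{\norm{F_k}}+\tau\norm{B_k}\norm{w_k}=O(\phi_k/a+\tau a).
\]
Summation gives
\begin{equation}\label{eq:conserved}
\norm{z_k-z_1}=O(\Psi/a+\tau a),\qquad1\le k\le N .
\end{equation}

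\emph{Step 3: decrease over one period.} Let $1\le k<N$. We have $\tau F_k=-s_k+O(\tau^2a)$ and, by the bound on $r_k$, also $B_ks_k=F_{k+1}-F_k+O(\tau^2a)$. Together with the identity $\phi_{k+1}-\phi_k=\ip{w_k}{F_{k+1}-F_k}+\ip{s_k}{F_{k+1}}$, these relations give
\[
\tau\ip{w_k}{B_kF_k}=\phi_k-\phi_{k+1}-\tau\norm{F_k}^2+O(\tau^2a^2).
\]
From $B_kw_k=F_k+z_k$ and \eqref{eq:conserved}, we get
\[
-\tau\ip{B_kw_k}{F_k}=-\tau\norm{F_k}^2+\ip{z_1}{s_k}+O(\tau\Psi+\tau^2a^2).
\]
The two left-hand sides add up to $2\tau\ip{w_k}{\alpha_kF_k}$. As $\norm{s_k}^2=\tau^2\norm{F_k}^2+O(\tau^4a^2)$, equation \eqref{eq:energy} becomes
\[
\norm{w_{k+1}}^2-\norm{w_k}^2=-2\tau\phi_k-\tau^2\norm{F_k}^2+\tau\bigl(\phi_k-\phi_{k+1}+\ip{z_1}{s_k}\bigr)+O(\tau^2\Psi+\tau^3a^2).
\]
For $k=0$, we use only $\norm{w_1}^2-a^2=-2\tau\phi_0+O(\tau^2a^2)$.

We now sum over $k$. Since $\norm{B_1}\le\beta+L_F$, the telescoping part satisfies
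\[
\phi_1-\phi_N+\ip{z_1}{w_N-w_1}\le4L_Fa^2+8(\beta+2L_F)a^2=C_0a^2 .
\]
By \eqref{eq:comparable} and the choice of $\ell$,
\[
\tau^2\sum_{k=1}^{N-1}\norm{F_k}^2\ge\tfrac12\tau(\ell-1)m_F^2\norm{w_N}^2=\tau(C_0+2)\norm{w_N}^2 .
\]
Consequently, for small $\tau$,
\[
\bigl(1+\tau(C_0+2)\bigr)\norm{w_N}^2\le\bigl(1+\tau C_0+O(\tau^2)\bigr)a^2-(2-O(\tau))\Psi\le\bigl(1+\tau(C_0+1)\bigr)a^2 .
\]
If also $\tau(C_0+2)\le1$, this gives $\norm{w_N}^2\le(1-\tau/2)a^2$.
\end{proof}

\section{Conclusions}

The smallness assumption on the initial secant matrix in the convergence theory of the LRSGA method was replaced by an exact threshold, and the corresponding worst-case rate was identified. Both are governed by the eigenvalues that the secant update cannot detect. It was shown that small parameters compensate for arbitrary initial errors precisely at rectilinear equilibria, with a sharp scaling law for bilinear games. For monotone games, the restriction on the initial point was removed as well, using a restarted full-skew variant when undamped modes are present.

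\section{Future work}

The threshold $\delta_*$ describes the worst case. We have not determined how likely failure is for random initial data beyond it. The parameters in Section~\ref{sec:global} depend on bounds for the initial data, and an adaptive rule for them would be useful. It also remains open whether the unmodified method converges from distant points in nonquadratic monotone games whose equilibrium is rectilinear and has undamped modes.

\begin{thebibliography}{99}

\bibitem{Balduzzi} D.~Balduzzi, S.~Racani\`ere, J.~Martens, J.~Foerster, K.~Tuyls, and T.~Graepel. The mechanics of $n$-player differentiable games. In \emph{Proc. 35th ICML}, pages 354--363, 2018.

\bibitem{Broyden} C.~G. Broyden. A class of methods for solving nonlinear simultaneous equations. \emph{Math. Comp.}, 19:577--593, 1965.

\bibitem{BDM} C.~G. Broyden, J.~E. Dennis, and J.~J. Mor\'e. On the local and superlinear convergence of quasi-Newton methods. \emph{J. Inst. Math. Appl.}, 12:223--245, 1973.

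\bibitem{DennisMore} J.~E. Dennis and J.~J. Mor\'e. Quasi-Newton methods, motivation and theory. \emph{SIAM Rev.}, 19:46--89, 1977.

\bibitem{Multi} K.~R. Foglia, V.~Colao, and A.~Borz\`i. MultiLRSGA: A method for multi-player differentiable games. arXiv:2605.03263, 2026.

\bibitem{LM} K.~R. Foglia, F.~S. Pisani, and V.~Colao. Limited-memory LRSGA: An iterative method for computing Nash equilibria in competitive optimization problems. arXiv:2510.26983, 2025.

\bibitem{LMMulti} K.~R. Foglia, F.~S. Pisani, and V.~Colao. Nash-bargaining HalpernSGD via limited-memory MultiLRSGA: A two-phase optimizer for multi-objective learning. arXiv:2609.03616, 2026.

\bibitem{Hautus} M.~L.~J. Hautus. Stabilization, controllability and observability of linear autonomous systems. \emph{Indag. Math.}, 32:448--455, 1970.

\bibitem{HespanhaMorse} J.~P. Hespanha and A.~S. Morse. Certainty equivalence implies detectability. \emph{Systems Control Lett.}, 36:1--13, 1999.

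\bibitem{JiangMokhtari} R.~Jiang and A.~Mokhtari. Online learning guided quasi-Newton methods with global non-asymptotic convergence. arXiv:2410.02626, 2024.

\bibitem{Korpelevich} G.~M. Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonomika i Mat. Metody}, 12:747--756, 1976.

\bibitem{Letcher} A.~Letcher, D.~Balduzzi, S.~Racani\`ere, J.~Martens, J.~Foerster, K.~Tuyls, and T.~Graepel. Differentiable game mechanics. \emph{J. Mach. Learn. Res.}, 20(84):1--40, 2019.

\bibitem{Morse} A.~S. Morse. Towards a unified theory of parameter adaptive control: Tunability. \emph{IEEE Trans. Automat. Control}, 35(9):1002--1012, 1990.

\bibitem{VFCB} N.~Vater, K.~R. Foglia, V.~Colao, and A.~Borz\`i. A low-rank symplectic gradient adjustment method for computing Nash equilibria. arXiv:2510.25716, 2025.

\end{thebibliography}

\end{document}
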